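# Rank-34 Schemes for Structured Matrix Multiplication via Pairwise Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khoruzhii, Gelß and Pokutta found by computer search two $4\times4$ schemes with 34 multiplications, 12 of them recursive calls. One multiplies an upper-triangular matrix by a general matrix, and the other multiplies a matrix by its transpose. With Strassen's algorithm for the general block products, both operations then cost asymptotically at most $22/37$ of a general product. We derive schemes with these parameters by hand, over $\mathbb Z$, in a single argument. After elementary row and column operations, each of the six pairs of columns saves one of the 40 naive multiplications, through an identity that turns six rank-1 terms into five. We also match or lower two further factors for triangular inputs, and give a short proof of their rank-14 bound for $3\times3$ skew-symmetric times general multiplication when 2 is invertible. The rest of their catalog is not treated.

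## 1. Introduction

Many matrix products met in practice involve only half of a matrix. A Gram or covariance matrix $AA^{\mathrm T}$ is determined by its upper triangle, while triangular factors and causal attention masks vanish on one side of the diagonal. Such structure does not change the exponent of matrix multiplication, but it can lower the leading constant. The usual measure is the ratio $\gamma$ between the costs of the structured and the general product, when general products are computed by Strassen's algorithm [2].

Splitting into $2\times2$ blocks gives $\gamma=2/3$ both for $AA^{\mathrm T}$ and for a triangular matrix times a general one. Over the reals, the improvements have come from automated search. Rybin, Zhang and Luo [3] reached $26/41$ for $AA^{\mathrm T}$, and the schemes of [4] give $8/13$ for both operations. Using flip graphs [5], Khoruzhii, Gelß and Pokutta [1] obtained $22/37$ for both, the headline result of their catalog of structured schemes. It rests on two lists of 34 products, which are verified by expanding 26 output formulas.

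Smaller constants have since appeared. Yang and Jang [6] reach $18/35$ for $AA^{\mathrm T}$ over $\mathbb Q$, and they cite a ratio of about $0.588$, due to Demin, that uses rectangular subproducts. Their own scheme is again a list verified by computer. It needs both factors to be the same matrix, so it does not apply to triangular inputs.

We prove the headline result of [1], with the same rank, number of recursive calls and coefficient ring, without a list of products. The proof consists of one identity, one change of basis, and the count
$$34=40-\binom42 .$$
Its ingredients have precedents. The identity is the part of Strassen's algorithm in which the saving occurs, and absorbing unwanted cross terms into other products is the idea of Pan's trilinear aggregation [7]. Overlapping copies of Strassen's algorithm underlie the schemes of Hopcroft and Kerr [8] and Sedoglavic's account of Laderman's scheme [9]. Setting aside the two extreme diagonal blocks follows [1, 3]. We arrived at our constructions by studying Figs. 4 and 5 of [1], but the proofs use no result of that paper.

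Section 2 fixes notation, and Section 3 reduces both operations to one trilinear form. Section 4 proves the identity, and Section 5 applies it. Section 6 collects the results, including three further formats, and Section 7 discusses their scope. The recurrences are solved in the Appendix.

## 2. Schemes as Trilinear Forms

Consider a trilinear form in three groups of variables $x,u,y$. A *term* is a product $XUY$ of three linear forms, one in each group. A *scheme of rank $r$* writes the trilinear form as a sum of $r$ terms.

Comparing the coefficients of the variables in any one group gives an algorithm with $r$ multiplications for a bilinear map in the other two groups [10]. The resulting identities are equalities of coefficients, so they remain valid when the inputs are non-commuting matrix blocks.

Matrix entries lie in a commutative ring, and only multiplications of input-dependent quantities are counted. As in [1], we fix a routine for general $n\times n$ products of cost $M_{\mathtt{gg}}(n)=n^\omega$, with $\omega\ge2$. If an algorithm for a format $\mathtt{ab}$ costs $M_{\mathtt{ab}}(n)$, we put
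$$\gamma_{\mathtt{ab}}=\limsup_{n\to\infty}M_{\mathtt{ab}}(n)/n^\omega .$$
We take $n$ to be a power of two. Other sizes are covered in the Appendix.

## 3. Triangular Inputs and Triangular Outputs

The format $\mathtt{ug}$ asks for $AB$ with $A$ upper triangular. The format $\mathtt{gt}$ asks for the upper triangle of $AB^{\mathrm T}$, which for $B=A$ determines $AA^{\mathrm T}$. Allowing $B\ne A$ is needed for the recursion, and the scheme in [1] has the same generality, as noted in [6].

With $4\times4$ blocks, both formats are described by the sum of 40 monomials
$$T=\sum_{k=1}^{4}\ \sum_{1\le i\le j\le4}x_{ik}\,u_{ij}\,y_{jk}. \tag{1}$$
Suppose that $T=\sum_t X_tU_tY_t$. Call a term *diagonal* if $U_t$ is a single variable $u_{ii}$. In both formats, a diagonal term is a recursive call.

* For $\mathtt{ug}$, compare coefficients of $x_{ik}$ and substitute $u_{ij}=A_{ij}$, $y_{jk}=B_{jk}$. The blocks of $AB$ become linear combinations of the products $U_tY_t$. In a diagonal term the left factor is $A_{ii}$, which is upper triangular.
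* For $\mathtt{gt}$, compare coefficients of $u_{ij}$ and substitute $x_{ik}=A_{ik}$, $y_{jk}=B_{jk}^{\mathrm T}$. The blocks of $AB^{\mathrm T}$ with $i\le j$ become linear combinations of the products $X_tY_t$. A diagonal term enters only the block $(i,i)$, so only its upper triangle is needed.

It therefore suffices to write $T$ as a sum of 34 terms, 12 of them diagonal.

## 4. Merging Two Terms

Let $f,f',e,e'$ be linear forms in $x$, let $g,g',d,d'$ be linear forms in $y$, and let $w,\alpha,\alpha',\beta,\beta'$ be linear forms in $u$. Assume that
$$\alpha-\alpha'=w,\qquad \beta-\beta'=\sigma w,\qquad \sigma=\pm1. \tag{2}$$
Put $F=f+f'$ and $G=g-g'$. Then six terms can be replaced by five:
$$
\begin{aligned}
&fwg+f'wg'+f\alpha d+f'\alpha'd'+e\beta g+e'\beta'g'\\
&\quad=-F(\alpha'+\sigma\beta)G+f\alpha(d+G)+f'\alpha'(d'+G)+(e+\sigma F)\beta g+(e'-\sigma F)\beta'g'.
\end{aligned}\tag{3}
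$$
Indeed, after the last four terms on the left are cancelled, the right side is
$$f(\alpha-\alpha')G+\sigma F(\beta-\beta')g'=fwG+Fwg'=fwg+f'wg'.$$

We call (3) a *merge* of $fwg$ and $f'wg'$. The four other terms survive it, and they change only in the factors $d,d',e,e'$. Nothing is assumed about these factors, so **the same terms can serve again in later merges**.

## 5. Constructing the Recursive Scheme

Set aside the eight diagonal terms $x_{1k}u_{11}y_{1k}$ and $x_{4k}u_{44}y_{4k}$ of (1). With the index $k$ suppressed, what remains for each $k$ is
$$
\begin{pmatrix}x_1&x_2&x_3\end{pmatrix}
\begin{pmatrix}u_{12}&u_{13}&u_{14}\\ u_{22}&u_{23}&u_{24}\\ 0&u_{33}&u_{34}\end{pmatrix}
\begin{pmatrix}y_2\\y_3\\y_4\end{pmatrix}. \tag{4}
$$

**Change of basis.** Label the four values of $k$ by the bit strings
$$pqr\in\{000,\ 011,\ 101,\ 110\}.$$
For the label $pqr$, add $p$ times the top row and $r$ times the bottom row to the middle row. Then add $r$ times the left column and $q$ times the right column to the middle column. Compensating in the two vectors, we see that (4) equals
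$$
\begin{pmatrix}f_1&x_2&f_3\end{pmatrix}
\begin{pmatrix}u_{12}&\alpha_1&u_{14}\\ \beta_2&\delta&\beta_4\\ 0&\alpha_3&u_{34}\end{pmatrix}
\begin{pmatrix}g_2\\y_3\\g_4\end{pmatrix}, \tag{5}
$$
where $f_1=x_1-px_2$, $f_3=x_3-rx_2$, $g_2=y_2-ry_3$, $g_4=y_4-qy_3$, and
$$
\begin{aligned}
\alpha_1&=u_{13}+ru_{12}+qu_{14}, &\qquad \beta_2&=u_{22}+pu_{12},\\
\alpha_3&=u_{33}+qu_{34}, & \beta_4&=u_{24}+pu_{14}+ru_{34}.
\end{aligned}\tag{6}
$$
The central entry $\delta=u_{23}+pu_{13}+ru_{33}+r\beta_2+q\beta_4$ plays no further role.

Each nonzero entry of (5) gives one term, so $T$ still has $8+4\cdot8=40$ terms. Each of the three *corner terms* $f_iu_{ij}g_j$ has a neighbor $f_i\alpha_iy_3$ in its row and a neighbor $x_2\beta_jg_j$ in its column.

**Six merges.** Any two labels agree in one bit and differ in the other two. The differences between their forms are read off from (6):

| Common bit | Corner | Forms that differ by $\pm$ the corner |
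|:-:|:-:|:-:|
| $q$ | $u_{12}$ | $\alpha_1,\ \beta_2$ |
| $r$ | $u_{14}$ | $\alpha_1,\ \beta_4$ |
| $p$ | $u_{34}$ | $\alpha_3,\ \beta_4$ |

In each case these are exactly the two neighbors of the corner. Order the two labels so that the difference of the $\alpha$'s has a plus sign. Then (2) holds with $w=u_{ij}$, and the two corner terms can be merged.

Each label has one partner for each common bit, so each corner term is used exactly once. The neighbors may be used repeatedly, by the last remark of Section 4. Hence all six pairs of labels can be merged in succession, leaving $40-6=34$ terms with integer coefficients.

**Recursive calls.** A merge never changes the $u$-factor of a neighbor. By (6), $\beta_2=u_{22}$ for the two labels with $p=0$, and $\alpha_3=u_{33}$ for the two labels with $q=0$. With the eight terms set aside, this gives 12 diagonal terms.

## 6. Results

Sections 3 and 5, together with formula (9) of the Appendix, prove the following.

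**Theorem 1.** *The formats $\mathtt{ug}$ and $\mathtt{gt}$ have non-commutative $4\times4$ schemes over $\mathbb Z$ of rank 34 with 12 recursive calls. For both formats,*
$$M(n)\le12\,M(n/4)+22\,M_{\mathtt{gg}}(n/4),\qquad \gamma\le\frac{22}{4^\omega-12}.$$
*In particular, $\gamma_{\mathtt{ug}},\gamma_{\mathtt{gt}}\le22/37$ for $\omega=\log_27$.*

The rest of this section treats three further formats from [1] and is not needed for Theorem 1. We take $\omega=\log_27$. Any product with one triangular factor reduces to $\mathtt{ug}$ by transposing or by reversing the order of the indices.

**Two upper-triangular matrices ($\mathtt{uu}$).** Splitting into $2\times2$ blocks gives two products of type $\mathtt{uu}$ and two with one triangular factor. By (9),
$$\gamma_{\mathtt{uu}}\le\frac25\cdot\frac{22}{37}=\frac{44}{185}<0.238,$$
slightly below the value $0.243$ listed in [1].

**An upper-triangular matrix times its transpose ($\mathtt{ut}$).** With $4\times4$ blocks, we need the 20 products $A_{ik}A_{jk}^{\mathrm T}$ with $i\le j\le k$. Four are of type $\mathtt{ut}$, six are of the form $XX^{\mathrm T}$, six have one triangular factor, and four are general.

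Put $x_{ik}=A_{ik}$ and $y_{jk}=A_{jk}^{\mathrm T}$, and consider the eight terms $x_{ik}u_{ij}y_{jk}$ with $i\in\{1,2\}$, $j\in\{2,3\}$, $k\in\{3,4\}$. They comprise two products $XX^{\mathrm T}$, two with a triangular factor, and all four general products. Keep the terms with $k=3$, and rewrite those with $k=4$ as
$$
\begin{pmatrix}x_1-x_2&x_2\end{pmatrix}
\begin{pmatrix}u_{12}+u_{13}&u_{13}\\ u_{12}+u_{13}+u_{22}+u_{23}&u_{23}+u_{13}\end{pmatrix}
\begin{pmatrix}y_2\\y_3-y_2\end{pmatrix}.
$$
Now merge the two terms whose $u$-factor is $u_{13}$. Among the seven resulting products, the two products $A_{2k}A_{2k}^{\mathrm T}$ are untouched, and one other keeps its triangular factor $A_{33}^{\mathrm T}$. The total is 19 products: four of type $\mathtt{ut}$, eleven covered by Theorem 1, and four general. Hence
$$\gamma_{\mathtt{ut}}\le\frac{4+11\cdot22/37}{49-4}=\frac{26}{111}\approx0.234,$$
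which is the value in [1].

**Skew-symmetric times general, $3\times3$.** Assume that 2 is invertible. We show that 14 multiplications suffice.

A skew-symmetric $3\times3$ matrix acts as the cross product with a vector $a=(a_0,a_1,a_2)$. The trilinear form is therefore a sum of three determinants $\det(a,b,c)$ that share $a$, one for each column. Split the third determinant as $\det(a,b',c')=H-\bar H$, where
$$H=a_1b_2'c_0'+a_2b_0'c_1'-a_0b_2'c_1'$$
and $\bar H$ is obtained from $H$ by exchanging the indices 1 and 2.

Put $\hat b=(b_0,\,-b_1,\,b_2+b_2')$ and $\hat c=(c_0,\,c_1-2c_1',\,-c_2)$. Comparing the coefficients of $a_0,a_1,a_2$ gives
$$
\det(a,b,c)+H=\operatorname{per}(a,\hat b,\hat c)-a_0(2b_2+b_2')(c_1-c_1')+a_1b_2'(c_0'-c_0)+a_2(2b_0+b_0')c_1'. \tag{7}
$$
The permanent is a sum of four terms by Glynn's formula [11]:
$$
\operatorname{per}(a,b,c)=\frac14\sum_{s,t=\pm1}st\,(a_0+sa_1+ta_2)(b_0+sb_1+tb_2)(c_0+sc_1+tc_2). \tag{8}
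$$
To check (8), note that a monomial survives the sum exactly when each of the indices 1 and 2 occurs an odd number of times, that is, once.

Thus the first determinant plus $H$ is a sum of seven terms. Exchanging the indices 1 and 2 in (7) and changing the sign shows the same for the second determinant minus $\bar H$. Adding the two gives 14 terms with coefficients in $\mathbb Z[1/2]$.

## 7. Discussion

The construction accounts for both numbers in Theorem 1. The six saved multiplications correspond to the six pairs of labels. The four recursive calls beyond the obvious eight come from the vanishing of the bit $p$ or the bit $q$. We have not minimized the number of additions, and we make no claim that these parameters are optimal.

We have not reproved the whole catalog of [1]. Of its 13 improved asymptotic factors, we match or lower four: $\mathtt{ug}$, $\mathtt{gt}$, $\mathtt{ut}$ and $\mathtt{uu}$. The factor for upper- times lower-triangular matrices and the eight factors for symmetric or skew-symmetric inputs rest on separate schemes and are not covered here. Nor is the full table of small ranks. The rank-5 scheme for two symmetric $2\times2$ matrices in [1] is already easy to check by hand.

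A natural next case is $\mathtt{ug}$ with $5\times5$ blocks, where [1] reports rank 63 against the naive 75. Twelve savings among five columns would require more than one merge for some pairs, so a derivation of that rank needs a further idea.

## References

1. K. Khoruzhii, P. Gelß, S. Pokutta, *Faster algorithms for structured matrix multiplication via flip graph search*, arXiv:2511.10786, version 2.
2. V. Strassen, *Gaussian elimination is not optimal*, Numer. Math. 13 (1969), 354–356.
3. D. Rybin, Y. Zhang, Z.-Q. Luo, *$XX^t$ can be faster*, arXiv:2505.09814.
4. D. Rybin et al., *Exact causal attention with 10% fewer operations*, arXiv:2510.05175.
5. M. Kauers, J. Moosbauer, *Flip graphs for matrix multiplication*, Proc. ISSAC 2023, 381–388.
6. K. Yang, Y. Jang, *A faster algorithm and a lower bound for computing Gram matrices*, arXiv:2612.24224.
7. V. Ya. Pan, *Strassen's algorithm is not optimal: trilinear technique of aggregating, uniting and canceling for constructing fast algorithms for matrix operations*, Proc. FOCS 1978, 166–176.
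8. J. E. Hopcroft, L. R. Kerr, *On minimizing the number of multiplications necessary for matrix multiplication*, SIAM J. Appl. Math. 20 (1971), 30–36.
9. A. Sedoglavic, *Laderman matrix multiplication algorithm can be constructed using Strassen algorithm and related tensor's isotropies*, arXiv:1703.08298.
10. J. Hopcroft, J. Musinski, *Duality applied to the complexity of matrix multiplication and other bilinear forms*, SIAM J. Comput. 2 (1973), 159–173.
11. D. G. Glynn, *The permanent of a square matrix*, European J. Combin. 31 (2010), 1887–1891.

## Appendix: Solving the Recurrences

Suppose that $M(n)\le h\,M(n/\ell)+c\,(n/\ell)^\omega+o(n^\omega)$ with $h<\ell^\omega$. Then $\rho(n)=M(n)/n^\omega$ satisfies
$$\rho(n)\le h\ell^{-\omega}\rho(n/\ell)+c\,\ell^{-\omega}+o(1).$$
Since $h\ell^{-\omega}<1$, the ratio $\rho$ is bounded. Its upper limit $\gamma$ therefore obeys $\ell^\omega\gamma\le h\gamma+c$, that is,
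$$\gamma\le\frac{c}{\ell^\omega-h}. \tag{9}$$
Theorem 1 is the case $\ell=4$, $h=12$, $c=22$. With Strassen's algorithm and $M(1)=1$, induction gives the explicit bound
$$M(4^m)\le\frac{22\cdot49^m+15\cdot12^m}{37}.$$

If one adopts the cost $M_{\mathtt{gg}}(n)=n^\omega$ for every $n$, as in [1], then (9) also holds with the upper limit taken over all $n$. Padding with zeros preserves triangularity and replaces $n/\ell$ by $\lceil n/\ell\rceil$, which changes the coefficients above only by factors $1+o(1)$.
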